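\documentclass[reqno,a4paper,oneside]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\LQ}{\mathbb{L}^2(Q)}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\pa}[2]{\langle #1,#2\rangle_{\alpha}}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[Second-order conditions and stability for almost all data]
{Second-order conditions and stability for almost all initial data in
velocity tracking for viscous Camassa-Holm equations with convex
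pointwise constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49K20; 49K40; 76D55; 35Q35}
\keywords{viscous Camassa-Holm equations; optimal control; convex control
constraints; no-gap second-order conditions; generic stability; initial data.}

\begin{abstract}
We study the quadratic velocity tracking problem, with positive weights on the
control and on the distributed tracking term, for the three-dimensional viscous
Camassa-Holm equations in a smooth bounded domain. The distributed control takes
values in an arbitrary non-empty closed convex set $\cM\subset\R^3$. The targets
are fixed and may be large; the terminal one is a solenoidal $H^1_0$ field.
We prove that, for almost every initial velocity, every solution of the
optimality system is nondegenerate and has an adjoint state whose Jacobian
determinant is nonzero almost everywhere. For these data, a second-order
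condition with a pointwise curvature term is necessary and sufficient for local
optimality. On an open dense set of full measure, the optimal control is unique
and locally Lipschitz in the initial velocity. If $\cM$ is bounded, then on such
a set the optimality system has a finite odd number of solutions, all of them
Lipschitz stable. No second-order condition is assumed. The measure can be any
law on $D(A)$ with independent, absolutely continuous Stokes coefficients.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Fix $T>0$ and a bounded domain $\Omega\subset\R^3$ with $C^\infty$ boundary, and
put $Q=\Omega\times(0,T)$. We are concerned with minimizing
\begin{equation}\label{P}\tag{\textbf{P}}
J=\frac{\alpha_Q}{2}\int_Q|u-u_d|^2dxdt
+\frac{\alpha_T}{2}\int_\Omega|u(T)-u_T|^2dx+\frac{\gamma}{2}\int_Q|h|^2dxdt
\end{equation}
subject to the viscous Camassa-Holm equations (VCHE)
\begin{equation}\label{vche}
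\begin{cases}
\partial_t(u-\alpha^2\Delta u)+\nu(Au-\alpha^2\Delta Au)+\nabla\pi\\
\hspace{60pt}=u\times\big(\nabla\times(u-\alpha^2\Delta u)\big)+h&\text{in }Q,\\
\nabla\cdot u=0&\text{in }Q,\\
u=Au=0&\text{on }\partial\Omega\times(0,T),\\
u(0)=u_0&\text{in }\Omega,
\end{cases}
\end{equation}
and to the constraint
\[
h\in\mathcal H=\{h\in (L^2(Q))^3:\ h(x,t)\in\cM\text{ for a.e. }(x,t)\in Q\}.
\]
Here $A$ is the Stokes operator and $u_0\in D(A)$. Let $V$ be the space of
solenoidal fields in $(H^1_0(\Omega))^3$. Our standing assumptions are
\begin{equation}\label{ass}
\begin{gathered}
\alpha,\nu,\gamma,\alpha_Q>0,\qquad\alpha_T\ge0,\qquad
u_d\in (L^2(Q))^3,\qquad u_T\in V,\\
\cM\subset\R^3\text{ is non-empty, closed and convex.}
\end{gathered}
\end{equation}
All these data stay fixed. Only $u_0$ varies.

The VCHE, or Navier-Stokes-$\alpha$ equations, model the large scales of
turbulent flows and are globally well posed in three dimensions
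\cite{CPS,FHT}. Existence of optimal controls and optimality conditions were
studied in \cite{AS,MOV}. Anh and Giang \cite{AG} considered the constraint
$h\in\mathcal H$ with a general cost. They proved that positivity of $J''$ on the
critical cone is sufficient for local optimality. Assuming this positivity, and
following Casas and Tr\"oltzsch \cite{CT}, they derived a Lipschitz estimate for
selected local solutions under perturbations of $u_0$.

Two questions remain. The first is whether the hypothesis holds. Second-order or
growth conditions are the usual starting point of stability analysis
\cite{CT,DJV}, but they concern an unknown solution and are hard to verify; see
\cite{FJ} for recent work on elliptic problems. Nonlinear tracking problems can
even have several global solutions \cite{Pi}. The second question is what the
right condition is when $\cM$ is not a box. Sufficient conditions for general
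convex constraints go back to \cite{Wa}, while necessary ones are discussed in
\cite{AG} only for boxes. A condition without a gap must involve the curvature of
the admissible set \cite{CW}, and a general convex set need not have a curvature
at the points that the control visits.

We answer both questions for almost all initial data. This means almost surely
for every law on $D(A)$ under which the Stokes coefficients of $u_0$ are
independent and have densities. Call a control \emph{stationary} if it satisfies
the first-order condition $h=\Pi(-\lambda/\gamma)$, where $\lambda$ is its adjoint
state and $\Pi$ is the projection onto $\cM$. Under \eqref{ass} we prove the
following.
\begin{enumerate}[(a)]
\item For almost every $u_0$, every stationary control satisfies
$\det\nabla\lambda\ne0$ a.e.\ in $Q$, and the linearized optimality system is
invertible (Theorem \ref{main}).
\item For these $u_0$, a stationary control is locally optimal if and only if an
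explicit quadratic form is nonnegative, and then it has quadratic growth
(Theorem \ref{soc}). For polyhedral $\cM$, the hypothesis of \cite{AG} and strict
complementarity hold at every local solution.
\item On an open dense set of full measure, the optimal control is unique and
locally Lipschitz in $u_0$. If $\cM$ is bounded, then on such a set the number of
stationary controls is finite and odd, and all of them are Lipschitz stable
(Theorem \ref{stab}).
\end{enumerate}
Exceptional data do occur (Example \ref{ex}). We treat the quadratic cost, which
is the main example in \cite{AG}, and not the general cost considered there. Our
constants are not explicit.

Generic finiteness theorems for viscous flows begin with Foias and Temam
\cite{FT}; Saut and Temam \cite{ST} obtained genericity in the boundary values.
These works concern smooth equations. In finite-dimensional optimization,
smoothness can be replaced by semialgebraicity \cite{DIL}. For generic uniqueness
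and conjugate points in the control of ODEs, see \cite{BMN,CSi}. The closest
result for PDEs that we know is due to Cardaliaguet and Souganidis \cite{CSo}. For
mean field control with a smooth Hamiltonian, they used a Lions-Malgrange
argument to find an open dense set of initial times and states with a unique
stable minimizer. Here the initial time is fixed, the exceptional set is null,
all stationary controls are covered, and $\cM$ has no regularity. To our
knowledge, (a) and the finiteness statement in (c) are new even for a box.

The main difficulty is that $\Pi$ is merely Lipschitz. Differentiability almost
everywhere does not give local invertibility: a Lipschitz function on $\R$ can be
monotone on no interval. However, if $\det\nabla\lambda\neq0$ a.e., then
integration over $Q$ averages out the irregularities of $\Pi'$, and the
superposition operator becomes strictly differentiable. To show that this is the
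typical case, we parametrize the solutions of the optimality system by a Lipschitz
map. If the determinant vanished too often, all solutions of the linearized
system would obey a pointwise linear relation. We exclude this using
high-frequency wave packets and the structure of the Camassa-Holm nonlinearity.

Several ideas are borrowed. The parametrization combines the Lyapunov-Perron
method, familiar from inertial manifolds \cite{FST}, with a dual form of the
Carleman inequality of Lions and Malgrange \cite{LM}. Runge approximation is a
known way of producing nonvanishing Jacobians in inverse problems \cite{AC}. The
link between derivatives of projections and generalized second derivatives, used
in Section 4, is classical \cite{Do}.

Section 2 contains the estimates and the parametrization. We prove (a) in
Section 3, (b) in Section 4 and (c) in Section 5.

\section{PRELIMINARIES AND AUXILIARY RESULTS}

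\subsection{Function spaces and estimates for the nonlinear term}
We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of
$(L^2(\Omega))^3$, and $(\cdot,\cdot)_Q$ and $\|\cdot\|_Q$ for those of
$\LQ=(L^2(Q))^3$. In pointwise formulas $|\cdot|$ is the Euclidean or operator
norm. Let $\mathcal V$ be the solenoidal fields in $(C_c^\infty(\Omega))^3$, let
$H$ be their $L^2$-closure, and let $\mathcal P$ be the Leray projection. Fix an
orthonormal basis $(e_j)$ of $H$ with $\nu Ae_j=a_je_j$ and
$0<a_1\le a_2\le\cdots$, and put $X_N=\operatorname{span}\{e_1,\dots,e_N\}$.

Let $H_s=D(A^{s/2})$, with norm $\|\cdot\|_s$. Thus $H_0=H$, $H_1=V$,
$H_2=D(A)$, and $H_k\subset (H^k(\Omega))^3$ for $k\in\mathbb N$. Set
\[
G=(I+\alpha^2A)^{-1}\mathcal P,\qquad \pa{z}{w}=(z+\alpha^2Az,w).
\]
This pairing identifies $H_{2-s}$ with the dual of $H_s$. On an interval
$[t_0,T]$, which is $[0,T]$ unless stated otherwise, we use
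\[
W_s=L^2(H_{s+1})\cap H^1(H_{s-1}),\qquad Y_s=H_s\times H_{s+1},\qquad
\cY_s=W_s\times W_{s+1}.
\]
The space $W_s$ embeds continuously in $C([t_0,T];H_s)$ and compactly in
$L^2(H_s)$. In particular, elements of $W_3$ and their spatial gradients are
continuous on $\overline Q$.

Two standard facts will be used often.
\begin{itemize}
\item[(L)] If $\mathcal T(t):H_s\to H_{s-1}$ are linear, strongly measurable and
uniformly bounded, then $z'+\nu Az+\mathcal Tz=f$, $z(t_0)=\zeta$, has a unique
solution in $W_s$, and $\|z\|_{W_s}\le C(\|\zeta\|_s+\|f\|_{L^2(H_{s-1})})$.
The same holds for the time-reversed problem.
\item[(Z)] A locally integrable weak partial derivative of a function vanishes
a.e.\ on the zero set of that function.
\end{itemize}

Write $(\nabla\lambda)_{ij}=\partial_j\lambda_i$,
$S(\lambda)=\frac12(\nabla\lambda+\nabla\lambda^\top)$ and
$[\lambda,z]=\lambda\cdot\nabla z-z\cdot\nabla\lambda$. For $\lambda\in H_3$ and
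$z,w\in H_2$ define
\begin{equation}\label{c}
c(\lambda;z,w)=([\lambda,z],w+\alpha^2Aw)+([\lambda,w],z+\alpha^2Az).
\end{equation}
This form is symmetric in $z,w$, and in the notation of \cite{AG},
$\langle\widetilde B(u,u+\alpha^2Au),\lambda\rangle=\frac12c(\lambda;u,u)$.
Define bilinear operators $\cB$ and $\cC$ by
\[
\pa{\cB(z,w)}{\lambda}=c(\lambda;z,w)=\pa{\cC(\lambda,z)}{w}.
\]

\begin{lemma}\label{bil}
With $S=S(\lambda)$ and summation over repeated indices,
\begin{equation}\label{cexp}
\begin{aligned}
c(\lambda;z,w)={}&2\alpha^2\int_\Omega\big(S_{ik}\,\partial_iz\cdot\partial_kw
-\partial_kz\cdot S\partial_kw\big)dx-2\int_\Omega z\cdot Sw\,dx\\
&-\alpha^2\int_\Omega\partial_i\partial_k\lambda_j\,
(z_i\partial_kw_j+w_i\partial_kz_j)\,dx.
\end{aligned}
\end{equation}
For $s\in\{0,1,2\}$ the operators extend by continuity, with
\begin{equation}\label{est}
\begin{gathered}
\|\cB(u,z)\|_{s-1}\le C\|u\|_2\|z\|_s,\qquad
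\|\cC(\mu,u)\|_s\le C\|u\|_2\|\mu\|_{s+1},\\
\|\cC(\lambda,z)\|_s\le C\|\lambda\|_3\|z\|_s.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
The field $[\lambda,z]$ is solenoidal and lies in $(H_0^1(\Omega))^3$, so
$([\lambda,z],Aw)=(\nabla[\lambda,z],\nabla w)$. Expand \eqref{c}. The terms in
which $\lambda$ is not differentiated add up to
$\int_\Omega\lambda\cdot\nabla(z\cdot w+\alpha^2\nabla z:\nabla w)\,dx=0$. The
others give \eqref{cexp}.

By duality and symmetry, \eqref{est} follows from
$|c(\lambda;z,w)|\le C\|\lambda\|_i\|z\|_j\|w\|_k$ for
\[
(i,j,k)=(1,2,2),\ (2,2,1),\ (3,1,1),\ (3,2,0).
\]
We use H\"older's inequality with $H^1\subset L^4$ and $H^2\subset L^\infty$. The
first case comes from \eqref{c} and the next two from \eqref{cexp}. For the last,
first move the derivatives off $w$ in \eqref{cexp}; there is no boundary term
since $w=0$ on $\partial\Omega$.
\end{proof}

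\subsection{The control-to-state mapping and the optimality system}
The weak form of \eqref{vche} and its adjoint equation \cite[Section 2]{AG} read
\begin{align}
u'+\nu Au+\tfrac12\cB(u,u)&=Gh,& u(0)&=u_0,\label{state}\\
-\lambda'+\nu A\lambda+\cC(\lambda,u)&=\alpha_QG(u-u_d),&
\lambda(T)&=\alpha_TG(u(T)-u_T).\label{adj}
\end{align}
We regard $u$, $\lambda$ and $J$ as functions of $(u_0,h)\in H_2\times\LQ$.

\begin{lemma}\label{smooth}
The map $(u_0,h)\mapsto(u,\lambda)\in\cY_2$ is of class $C^\infty$ and bounded on
bounded sets. On bounded subsets of $H_2\times\LQ$,
\begin{equation}\label{weaklip}
\|\lambda(u_0,h)-\lambda(\tilde u_0,h)\|_Q\le C|u_0-\tilde u_0|.
\end{equation}
Moreover, $\partial_hJ\,k=(\lambda+\gamma h,k)_Q$ and
$\partial_{u_0}J\,\zeta=\pa{\zeta}{\lambda(0)}$.
\end{lemma}

\begin{proof}
Since $c(u;u,u)=0$, pairing \eqref{state} with $u$ bounds $u$ in $L^2(H_2)$. By
\eqref{est},
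\[
\tfrac{d}{dt}\|u\|_2^2+\nu\|u\|_3^2\le C\|u\|_2^4+C|h|^2,
\]
and Gronwall's inequality bounds $u$ in $W_2$. These estimates give existence by
the Galerkin method, as in \cite{CPS,FHT}. Uniqueness follows from (L). As
$u_T\in V$, we have $\lambda(T)\in H_3$, so (L) gives $\lambda\in W_3$ and a bound
for it. The equations are polynomial, and their linearizations are invertible by
(L). The implicit function theorem gives smoothness.

For \eqref{weaklip}, subtract the equations and use \eqref{est} with $s=0$. Then
apply (L) in $W_0$ to the states and in $W_1$ to the adjoint states. Finally, if
$z$ is the derivative of $u$ in the direction $(\zeta,k)$, then
$\frac d{dt}\pa{z}{\lambda}=(k,\lambda)-\alpha_Q(z,u-u_d)$. Integration in time
gives the derivatives of $J$.
\end{proof}

It follows that $J''=\gamma I+\cK$, where primes on $J$ denote derivatives in $h$
and $\cK=\partial_h\lambda$ is compact and self-adjoint on $\LQ$. Problem
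\eqref{P} has a solution for each $u_0\in D(A)$ \cite[Section 2]{AG}. Every local
solution is \emph{stationary}: it satisfies $J'(h)(\tilde h-h)\ge0$ for all
$\tilde h\in\mathcal H$, or equivalently
\begin{equation}\label{stat}
h=\Pi(-\lambda/\gamma)\quad\text{a.e. in }Q.
\end{equation}

\begin{definition}\label{jacdef}
Let $(u,\lambda)\in\cY_2$ and let $D:Q\to\R^{3\times3}$ be measurable with
$|D|\le1$. A \emph{Jacobi field} on $[t_0,T]$ for $(u,\lambda,D)$ is a solution
$(z,\mu)\in\cY_2$, on that interval, of
\begin{equation}\label{jac}
\begin{cases}
z'+\nu Az+\cB(u,z)=-\gamma^{-1}G(D\mu),\\
-\mu'+\nu A\mu+\cC(\mu,u)+\cC(\lambda,z)=\alpha_QGz,\\
\mu(T)=\alpha_TGz(T).
\end{cases}
\end{equation}
No initial condition is imposed.
\end{definition}

\subsection{Differentiability of the pointwise projection}
The map $\Pi$ is $1$-Lipschitz and is the gradient of the convex function
\begin{equation}\label{Psi}
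\Psi(p)=\max_{m\in\cM}\big(p\cdot m-\tfrac12|m|^2\big),
\end{equation}
the maximum being attained at $m=\Pi(p)$. Hence $\Pi'$ exists a.e.\ in $\R^3$, and
where it exists it is symmetric with $0\le\Pi'\le I$.

\begin{lemma}\label{proj}
Let $p\in W_3$ satisfy $\det\nabla p\ne0$ a.e.\ in $Q$. Then $D=\Pi'(p)$ exists
a.e.\ in $Q$, and
\[
\|\Pi(p_1)-\Pi(p_0)-D(p_1-p_0)\|_Q=o(\|p_1-p_0\|_{W_3})
\quad\text{as }p_0,p_1\to p\text{ in }W_3.
\]
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, choose a compact set $K\subset Q\cap\{\det\nabla p\ne0\}$
with $|Q\setminus K|<\varepsilon^2$. Cover $K$ by finitely many cylinders
$B_i\times I_i\subset Q$, with $B_i$ a ball, on which
$|M_i^{-1}\nabla p-I|\le\frac14$ for a constant invertible matrix $M_i$. For
$\tilde p$ in a small ball $U\subset W_3$ around $p$, the same holds with
$\frac12$. Then $\tilde p(\cdot,t)$ is injective on $B_i$ for $t\in I_i$, with
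Jacobian bounded away from zero. Changing variables, we find $C$ and $r$ such that
\[
\int_Kg(\tilde p)\,dxdt\le C\int_{|\eta|<r}g(\eta)\,d\eta
\qquad\text{for }\tilde p\in U\text{ and Borel }g\ge0.
\]
Thus $\Pi'(\tilde p)$ exists a.e.\ on $K$. Approximating $\Pi'$ in
$L^2(\{|\eta|<r\})$ by continuous functions, we also see that
$\tilde p\mapsto\Pi'(\tilde p)\in L^2(K)$ is continuous on $U$. Since
$\varepsilon$ is arbitrary, $D$ exists a.e.\ in $Q$.

Let $p_0,p_1\in U$ and $p_s=(1-s)p_0+sp_1$. By Fubini's theorem, a.e.\ on $K$ the
derivative $\Pi'(p_s)$ exists for a.e.\ $s$, and so
$\Pi(p_1)-\Pi(p_0)=\int_0^1\Pi'(p_s)(p_1-p_0)\,ds$. The norm in the statement is
therefore at most
\[
\Big(2\varepsilon+\sup_{0\le s\le1}\|\Pi'(p_s)-D\|_{L^2(K)}\Big)
\|p_1-p_0\|_{L^\infty(Q)},
\]
and the supremum tends to zero.
\end{proof}

\subsection{A Lipschitz parametrization of the optimality system}
The value $u_0$ need not determine a solution of \eqref{state}, \eqref{adj},
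\eqref{stat}. Uniqueness is restored by prescribing finitely many modes of $u$ at
suitable later times.

Work on $[t_0,T]$. Given $\tau\ge b\ge1$, let $\kappa(t)=\tau e^{b(T-t)}$ and let
$\phi$ be a primitive of $\kappa$. Let $t_j$ be the point of $[t_0,T]$ nearest to
the real solution of $\kappa(t)=a_j$. There is $N$ such that $t_j=t_0$ for $j>N$.
For $y=(u,\lambda)$ set
\[
\mathcal Ly=(u'+\nu Au,\,-\lambda'+\nu A\lambda),\qquad
\Theta y=\sum_{j\ge1}(u(t_j),e_j)\,e_j.
\]
Then $\Theta:\cY_s\to H_s$ is bounded and
\begin{equation}\label{fin}
\Theta y-u(t_0)\in X_N.
\end{equation}

\begin{lemma}\label{param}
For each $\Lambda>0$ there is $b\ge1$ such that the following holds for all
$\tau\ge b$, $t_0\in[0,T)$ and $s\in\{0,2\}$. Let
$\mathcal N(t,\cdot):Y_s\to Y_{s-1}$ be $\Lambda$-Lipschitz and measurable in $t$,
with $\mathcal N(\cdot,0)\in L^2(Y_{s-1})$. Let $g\in H_{s+1}$. Then for every
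$\theta\in H_s$ the problem
\[
\mathcal Ly=\mathcal N(t,y),\qquad\lambda(T)=\alpha_TGu(T)+g,\qquad\Theta y=\theta
\]
has a unique solution $y=(u,\lambda)\in\cY_s$, and $\theta\mapsto y$ is Lipschitz.
If $\theta=g=0$, then
\begin{equation}\label{carl}
\|e^\phi y\|_{L^2(Y_s)}\le C\|e^\phi\mathcal N(\cdot,0)\|_{L^2(Y_{s-1})},
\end{equation}
with $C$ independent of $\tau$.
\end{lemma}

\begin{proof}
First let $\mathcal N=F=(F_1,F_2)$ be independent of $y$. The first $N$ modes of
$u$ solve scalar ODEs. The other modes of $u$, and then $\lambda$, are given by
(L). So there is a unique solution, and it depends continuously in $\cY_s$ on
$(F,\theta,g)$. We claim that for $\theta=g=0$,
\begin{equation}\label{lin}
\|e^\phi y\|_{L^2(Y_s)}\le C_0b^{-1/2}\|e^\phi F\|_{L^2(Y_{s-1})},
\end{equation}
with $C_0$ independent of $b$, $\tau$ and $t_0$.

Put $w=e^\phi(u,e_j)$, $f=e^\phi(F_1,e_j)$ and $a^*=\max\{a_j,b\}$. Then
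\[
w(t)=\int_{t_j}^t\exp\Big(-\int_\sigma^t(a_j-\kappa(r))\,dr\Big)f(\sigma)\,d\sigma.
\]
If $t_j<\sigma<r$, then $b\le\kappa(\sigma)\le a_j$, so
$a_j-\kappa(r)\ge a^*(1-e^{-b(r-\sigma)})$. If $r<\sigma<t_j$, then
$\kappa(\sigma)\ge a^*$, so
\[
\kappa(r)-a_j\ge\kappa(\sigma)(e^{b(\sigma-r)}-1)\ge a^*(1-e^{-b(\sigma-r)}).
\]
Since $\int_0^\rho(1-e^{-br})\,dr\ge\frac14\min\{b\rho^2,\rho\}$, in both cases the
kernel is at most $k(|t-\sigma|)$, where
\[
k(\rho)=e^{-\frac14a^*\min\{b\rho^2,\rho\}}\le1,\qquad
\int_0^\infty k\,d\rho\le\sqrt{\frac{\pi}{a^*b}}+\frac4{a^*}\le\frac6{\sqrt{a^*b}}.
\]
The Young and Cauchy-Schwarz inequalities give
\[
\|w\|_{L^2}\le12(a_jb)^{-1/2}\|f\|_{L^2},\qquad|w(T)|\le3b^{-1/2}\|f\|_{L^2}.
\]
Summing over $j$, we obtain
\[
\|e^\phi u\|_{L^2(H_s)}+e^{\phi(T)}\|u(T)\|_{s-1}
\le Cb^{-1/2}\|e^\phi F_1\|_{L^2(H_{s-1})}.
\]
Next, $w=e^\phi(\lambda,e_j)$ solves $-w'+(a_j+\kappa)w=f$ with
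$f=e^\phi(F_2,e_j)$. As $\kappa\ge b$,
\[
\|w\|_{L^2}\le(a_jb)^{-1/2}\|f\|_{L^2}+|w(T)|.
\]
Summing and using $\|\lambda(T)\|_{s+1}\le C\|u(T)\|_{s-1}$ proves \eqref{lin}.

Now choose $b$ with $C_0b^{-1/2}\Lambda\le\frac12$. The map sending $\tilde y$ to
the solution with $F=\mathcal N(\cdot,\tilde y)$ is a $\frac12$-contraction of
$L^2(Y_s)$ for the weighted norm. Its fixed point is the required solution and
satisfies \eqref{carl} when $\theta=g=0$. It is Lipschitz in $\theta$ with values
in $L^2(Y_s)$, and hence in $\cY_s$ by the first paragraph.
\end{proof}

By \eqref{est}, Lemma \ref{param} applies to \eqref{jac} for both $s=0$ and
$s=2$, with $\Lambda$ depending only on $\max_t\|(u,\lambda)(t)\|_{Y_2}$.
Therefore $\Theta$ is an isomorphism from the Jacobi fields on $[t_0,T]$ onto
$H_2$, and every Jacobi field $y$ satisfies
\begin{equation}\label{low}
\|y\|_{\cY_0}\le C|\Theta y|.
\end{equation}

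\section{REGULARITY OF STATIONARY CONTROLS FOR ALMOST ALL INITIAL DATA}

Fix a Borel probability measure $\mathfrak m$ on $D(A)$ under which the
coefficients $(u_0,e_j)$ are independent and have Lebesgue densities. Null sets
and sets of full measure refer to its completion. Gaussian coefficients with
rapidly decreasing variances give an example with full support.

\begin{definition}
A stationary control with adjoint state $\lambda$ is \emph{regular} if
\begin{enumerate}[(R1)]
\item $\det\nabla\lambda\ne0$ a.e.\ in $Q$, so that $D=\Pi'(-\lambda/\gamma)$ is
defined a.e.;
\item the operator $\gamma I+D\cK$ is injective on $\LQ$.
\end{enumerate}
\end{definition}

Since $\cK$ is compact, the operator in (R2) is then invertible. If (R1) holds and
$k\ne0$ lies in its kernel, the derivative of $(u,\lambda)$ in the control
direction $k$ is a nonzero Jacobi field with $z(0)=0$.

The next theorem is the basis for everything that follows.

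\begin{theorem}\label{main}
Assume \eqref{ass}. For $\mathfrak m$-almost every $u_0\in D(A)$, all stationary
controls of \eqref{P} are regular.
\end{theorem}

We first prove three lemmas about Jacobi fields. In them, $(u,\lambda,D)$ is any
triple as in Definition \ref{jacdef}.

\begin{lemma}\label{runge}
Let $\omega\in (L^\infty(Q))^d$ and let $\mathcal D:Y_2\to (L^2(\Omega))^d$ be
bounded and linear. Suppose that $\omega\cdot\mathcal Dy=0$ a.e.\ in $Q$ for every
Jacobi field $y$ on $[0,T]$. Then, for a.e.\ $t_0\in(0,T)$, every Jacobi field $y$
on $[t_0,T]$ satisfies $\omega(t_0)\cdot\mathcal Dy(t_0)=0$ a.e.\ in $\Omega$.
\end{lemma}

\begin{proof}
Let $t_0$ be a Lebesgue point of $t\mapsto\omega(t)\in (L^2(\Omega))^d$. Extend a
Jacobi field $y$ on $[t_0,T]$ by $y(t)=e^{-(t_0-t)A}y(t_0)$ for $t<t_0$. The
extension belongs to $\cY_2$. It solves \eqref{jac} on $[0,T]$ with an additional
source $F\in L^2(Y_1)$ that vanishes for $t>t_0$.

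For each $\tau\ge b$, Lemma \ref{param} on $[0,T]$ gives a solution $y_\tau$ with
the same source and with $\theta=g=0$. Since $\phi'\ge\tau$, estimate \eqref{carl}
yields
\[
\|y_\tau\|_{L^2(t_0,T;Y_2)}\le C\|e^{-\tau(t_0-t)}F\|_{L^2(0,t_0;Y_1)}\to0
\qquad(\tau\to\infty).
\]
Each $y-y_\tau$ is a Jacobi field on $[0,T]$. Hence $\omega\cdot\mathcal Dy=0$
a.e.\ in $\Omega\times(t_0,T)$. Average this identity over
$(t_0,t_0+\varepsilon)$ and let $\varepsilon\to0$ in $L^1(\Omega)$, using the
continuity of $y$ in $Y_2$.
\end{proof}

Let $\mathfrak d$ be a minor of order $1$, $2$ or $3$, viewed as a polynomial on
$\R^{3\times3}$. Its gradient $\mathfrak d'$ is the cofactor matrix of the
corresponding submatrix, completed by zeros. It has rank at most one wherever
$\mathfrak d=0$.

\begin{lemma}\label{wave}
Let $E=\{\mathfrak d(\nabla\lambda)=0\}\subset Q$ and
$M=\mathfrak d'(\nabla\lambda)$. Suppose that $M:\nabla\mu=0$ a.e.\ on $E$ for
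every Jacobi field $(z,\mu)$ on $[0,T]$. Then $S(\lambda)=0$ a.e.\ on
$E\cap\{M\ne0\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{runge}, for a.e.\ $t_0$ all Jacobi fields on $[t_0,T]$ satisfy
\begin{equation}\label{rel}
M(t_0):\nabla\mu(t_0)=0\quad\text{a.e. on }E_{t_0}=\{x:(x,t_0)\in E\}.
\end{equation}
Fix such a $t_0$, work on $[t_0,T]$, and write $S=S(\lambda(t_0))$. We allow
complex-valued fields and extend all forms multilinearly.

\textbf{Step 1. Wave packets.} Let $\xi,a\in\R^3$ with $|\xi|=1$ and $a\perp\xi$,
and let $\chi\in C_c^\infty(\Omega)$ be real. Set
\[
\zeta_n=\frac{i}{n}\curl\big(\chi e^{in\xi\cdot x}\,\xi\times a\big)
=\big(\chi a+n^{-1}\rho\big)e^{in\xi\cdot x},\qquad
Z_n=e^{-\nu n^2(t-t_0)}\zeta_n,
\]
where $\rho=i\nabla\chi\times(\xi\times a)$. Then $\zeta_n\in\mathcal V$ and
$\zeta_n\rightharpoonup0$ in $H$. The field $(\Delta+n^2)\zeta_n$ is
$ne^{in\xi\cdot x}$ times an amplitude bounded in $C^1$, so it is bounded in
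$H_{-1}$. Hence
\begin{equation}\label{packet}
\|Z_n\|_{L^2(H_1)}\le C,\qquad
\|Z_n\|_{L^2(H)}+\|Z_n'+\nu AZ_n\|_{L^2(H_{-1})}+|Z_n(T)|\to0.
\end{equation}

Let $(z_n,\mu_n)$ be the Jacobi field with $\Theta(z_n,\mu_n)=\zeta_n$. By
\eqref{low} it tends to zero weakly in $\cY_0$, and thus strongly in $L^2(Y_0)$.
By \eqref{est}, $z_n'+\nu Az_n\to0$ in $L^2(H_{-1})$. By \eqref{fin},
$z_n(t_0)-\zeta_n\to0$ in $H$. So (L) gives
\begin{equation}\label{close}
z_n-Z_n\to0\quad\text{in }W_0.
\end{equation}
Now use \eqref{est} with $s=1$ and (L) in the second equation of \eqref{jac}. This
shows that $\mu_n$ is bounded in $W_2$. Consequently $\mu_n(t_0)\to0$ weakly in
$H_2$ and strongly in $W^{1,4}(\Omega)$.

\textbf{Step 2. The oscillating part of $\mu_n(t_0)$.} Along a subsequence,
$e^{-in\xi\cdot x}\partial_j\partial_k\mu_n(t_0)\rightharpoonup g_{jk}$ in $L^2$.
Integration by parts shows that
$(in)^{-1}e^{-in\xi\cdot x}\partial_l\partial_j\partial_k\mu_n(t_0)\to\xi_lg_{jk}$
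in distributions. Thus $\xi_lg_{jk}$ is symmetric in $l,j,k$. Together with
$\nabla\cdot\mu_n=0$, this gives
\[
g_{jk}=\xi_j\xi_k\,m,\qquad\xi\cdot m=0,
\]
for some vector field $m\in L^2$.

To find $m$, build a second packet from $\xi$, a vector $\tilde a\perp\xi$ and a
cutoff $\tilde\chi$, and let $\widetilde Z_n$ be its complex conjugate. Pair the
second equation of \eqref{jac} with $\widetilde Z_n$ and integrate by parts in
time:
\begin{align*}
&\pa{\mu_n(t_0)}{\widetilde Z_n(t_0)}+\int_{t_0}^Tc(\lambda;z_n,\widetilde Z_n)\,dt
=\pa{\mu_n(T)}{\widetilde Z_n(T)}\\
&\qquad+\int_{t_0}^T\Big(\alpha_Q(z_n,\widetilde Z_n)-c(\mu_n;u,\widetilde Z_n)
-\pa{\mu_n}{\widetilde Z_n'+\nu A\widetilde Z_n}\Big)dt.
\end{align*}
The right side tends to zero, by \eqref{packet}, the bound for $\mu_n$ in $W_2$,
and $|c(\mu_n;u,\widetilde Z_n)|\le C\|\mu_n\|_3|\widetilde Z_n|$. The first term on
the left tends to $-\alpha^2\int_\Omega\tilde\chi\,\tilde a\cdot m\,dx$. In the
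second, \eqref{close} and the bound
$|c(\lambda;z,w)|\le C\|z\|_1\|w\|_1$ let us replace $z_n$ by $Z_n$. By
\eqref{cexp} and the continuity of $\nabla\lambda$, its limit is
\[
\frac{\alpha^2}{\nu}\int_\Omega\chi\tilde\chi\,
\big((\xi\cdot S\xi)\,a\cdot\tilde a-\tilde a\cdot Sa\big)\,dx.
\]
Since $\tilde\chi$ and $\tilde a\perp\xi$ are arbitrary,
\begin{equation}\label{symbol}
\nu m=\chi\,P_\xi\big((\xi\cdot S\xi)a-Sa\big),\qquad P_\xi=I-\xi\otimes\xi.
\end{equation}

\textbf{Step 3. Conclusion.} The entries of $M(t_0)$ lie in the algebra
$H^2(\Omega)$. By \eqref{rel} and (Z),
\[
M(t_0):\nabla\partial_j\mu_n(t_0)=-\partial_jM(t_0):\nabla\mu_n(t_0)\to0
\quad\text{in }L^2(E_{t_0}).
\]
Multiplying by $e^{-in\xi\cdot x}$ and taking weak limits gives
$m\cdot M(t_0)\xi=0$ a.e.\ on $E_{t_0}$.

At a point of $E_{t_0}$ with $M\ne0$, write $M=\ell\otimes k$ with $|\ell|=1$ and
$k\ne0$. Use \eqref{symbol} for a countable dense set of pairs $(\xi,a)$ and
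countably many cutoffs whose positivity sets cover $\Omega$. At almost every such
point we get, by continuity in $(\xi,a)$,
\[
\ell\cdot P_\xi\big((\xi\cdot S\xi)a-Sa\big)=0\qquad(|\xi|=1,\ a\perp\xi),
\]
first when $k\cdot\xi\ne0$ and then for all $\xi$. Take any unit $\xi\perp\ell$.
The choice $a=\ell$ gives $\xi\cdot S\xi=\ell\cdot S\ell$. The choice
$a=\xi\times\ell$ gives $S\ell\perp\xi\times\ell$. Hence $S$ is a multiple of the
identity. Its trace is $\nabla\cdot\lambda=0$, so $S=0$.
\end{proof}

The remaining case is where the assumption $\alpha_Q>0$ enters.

\begin{lemma}\label{rigid}
Let $E=\{S(\lambda)=0\}\subset Q$. If $S(\mu)=0$ a.e.\ on $E$ for every Jacobi
field $(z,\mu)$ on $[0,T]$, then $|E|=0$.
\end{lemma}

\begin{proof}
\textbf{Step 1. A local equation.} Put $\mathcal R=(1-\alpha^2\Delta)\curl$ and
\[
\Gamma(\lambda,z)=\mathcal R[\lambda,z]-[\lambda,\mathcal Rz].
\]
Let $w=\curl\psi$ with $\psi\in (C_c^\infty(\Omega))^3$. For solenoidal fields,
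$[\lambda,w]=\curl(w\times\lambda)$. Therefore
\[
([\lambda,w],z+\alpha^2Az)=(w\times\lambda,\mathcal Rz)
=(\curl\psi,\lambda\times\mathcal Rz)=-\langle[\lambda,\mathcal Rz],\psi\rangle,
\]
and \eqref{c} gives $c(\lambda;z,\curl\psi)=\langle\Gamma(\lambda,z),\psi\rangle$.
So every Jacobi field satisfies, in distributions on $Q$,
\begin{equation}\label{vort}
(-\partial_t-\nu\Delta)\mathcal R\mu+\Gamma(\mu,u)+\Gamma(\lambda,z)
=\alpha_Q\curl z.
\end{equation}

By the Leibniz rule, $\Gamma(\lambda,z)$ is a sum, with constant coefficients, of
products $\nabla^i\lambda\,\nabla^jz$ with $i\ge1$ and $i+j\le4$. It vanishes
identically when $\lambda$ is an infinitesimal rigid motion, because $\mathcal R$
commutes with rotations and translations. Hence the terms with $i=1$ involve
$\nabla\lambda$ only through $S(\lambda)$.

Since $\lambda,\mu\in L^\infty(H_3)\cap L^2(H_4)$ and
$u,z\in L^\infty(H_2)\cap L^2(H_3)$, all the products in \eqref{vort} belong to
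$L^2(Q)$. Interior regularity for the heat equation gives
$\partial_t\mathcal R\mu,\nabla^2\mathcal R\mu\in L^2_{\rm loc}(Q)$. The same is true
of $\curl\mu$, as $\mu\in W_3$, and hence of $\Delta\curl\mu$.

\textbf{Step 2. Restriction to $E$.} We have
$\partial_j\partial_k\lambda_i=\partial_jS_{ik}+\partial_kS_{ij}-\partial_iS_{jk}$
with $S=S(\lambda)$, and likewise for $\mu$. By (Z), the spatial derivatives of
$\lambda$ and $\mu$ of orders $2$, $3$ and $4$ vanish a.e.\ on $E$. So do
$\Gamma(\mu,u)$, $\Gamma(\lambda,z)$ and, by (Z) again,
$(\partial_t+\nu\Delta)\Delta\curl\mu$. Thus \eqref{vort} reduces to
\[
-\partial_t\curl\mu=\alpha_Q\curl z\quad\text{a.e. on }E.
\]
Both sides belong to $L^2(0,T;H^1(\Omega))$. Applying (Z) in $x$ to their
difference, and in $t$ to $\nabla\curl\mu$, we obtain
\[
\alpha_Q\nabla\curl z=-\partial_t\nabla\curl\mu=0\quad\text{a.e. on }E.
\]

\textbf{Step 3. Conclusion.} Suppose $|E|>0$. By Lemma \ref{runge}, there is $t_0$
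with $|E_{t_0}|>0$ such that $\nabla\curl z(t_0)=0$ a.e.\ on $E_{t_0}$ for all
Jacobi fields on $[t_0,T]$. By \eqref{fin}, every $\zeta\in H_2$ differs from such
a $z(t_0)$ by an element of $X_N$. So the map
$\zeta\mapsto\nabla\curl\zeta|_{E_{t_0}}$ has finite rank.

Choose a ball $B\Subset\Omega$ with $|B\cap E_{t_0}|>0$. Cutting off a vector
potential, we find elements of $\mathcal V$ equal to $(0,0,x_1^n)$ on $B$, for each
$n\ge2$. Their images are linearly independent, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It is enough to fix $R\in\mathbb N$ and consider stationary controls with
$\max_t\|(u,\lambda)(t)\|_{Y_2}<R$.

\textbf{Step 1. Parametrization.} The optimality system is
$\mathcal Ly=\mathcal N(t,y)$, with $g=-\alpha_TGu_T$ and
\[
\mathcal N(t,y)=\Big(G\Pi(-\lambda/\gamma)-\tfrac12\cB(u,u),\
\alpha_QG(u-u_d(t))-\cC(\lambda,u)\Big).
\]
Compose $\mathcal N(t,\cdot)$ with the projection of $Y_2$ onto its closed ball of
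radius $R$. By \eqref{est}, the result is globally Lipschitz. Choose $\Lambda$
large enough for this map and for all systems \eqref{jac} with coefficients in
that ball. Apply Lemma \ref{param} with $t_0=0$ and $\tau=b$, and denote the
solution by $y_\theta=(u_\theta,\lambda_\theta)$.

The set $U=\{\theta\in H_2:\max_t\|y_\theta(t)\|_{Y_2}<R\}$ is open. For
$\theta\in U$, the control $h_\theta=\Pi(-\lambda_\theta/\gamma)$ is stationary for
the initial datum $\iota(\theta)=u_\theta(0)$. Every stationary control under
consideration arises in this way. By \eqref{fin}, the Lipschitz map $\iota$ sends
each translate of $X_N$ into itself.

Let $\widetilde{\mathfrak m}$ be obtained from $\mathfrak m$ by making the first
$N$ coefficients standard Gaussian. Let $f_\theta$ stand for $S(\lambda_\theta)$ or
for any minor $\mathfrak d(\nabla\lambda_\theta)$. The maps
\[
\theta\mapsto y_\theta\in\cY_2,\qquad\theta\mapsto h_\theta\in\LQ,\qquad
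\theta\mapsto|f_\theta|\in L^2(Q)
\]
are locally Lipschitz; the last absolute value is pointwise. Rademacher's theorem
holds for maps from $\R^n$ into a Hilbert space. Together with Fubini's theorem,
it gives a Borel set $U_0\subset U$ with
$\widetilde{\mathfrak m}(U\setminus U_0)=0$ at whose points these maps are
differentiable along every $X_n$.

\textbf{Step 2. Proof of (R1).} Fix $\theta\in U_0$, write
$(u,\lambda)=y_\theta$, and let $(z_j,\mu_j)$ and $k_j$ be the derivatives of
$y_\theta$ and $h_\theta$ in the direction $e_j$. Since $\Pi$ is $1$-Lipschitz,
\[
\Big|\sum_jc_jk_j\Big|\le\gamma^{-1}\Big|\sum_jc_j\mu_j\Big|\quad\text{a.e. in }Q,
\]
simultaneously for all finite rational sequences $(c_j)$. So at almost every point
there is a unique matrix $D$ that satisfies $k_j=-\gamma^{-1}D\mu_j$ for all $j$
and vanishes on the orthogonal complement of the vectors $\mu_j(x,t)$. It has
$|D|\le1$. It is measurable, since it is a rational function of finitely many
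$\mu_j,k_j$ on each set where given vectors $\mu_j$ form a basis of their span.

Differentiating the optimality system shows that $(z_j,\mu_j)$ is the Jacobi field
for $(u,\lambda,D)$ with $\Theta(z_j,\mu_j)=e_j$. These fields therefore span a
dense subspace of all Jacobi fields on $[0,T]$.

Let $\dot f$ be the derivative of $f_\theta$ in the direction $e_j$. On
$\{f_\theta=0\}$, the difference quotient $|f_{\theta+se_j}|/s$ tends to
$\pm|\dot f|$ as $s\to0^\pm$. The two limits agree because $\theta\in U_0$. Thus
$\dot f=0$ a.e.\ on $\{f_\theta=0\}$. By density, the hypothesis of Lemma
\ref{rigid} holds, and so does that of Lemma \ref{wave} for every minor.
Consequently all the sets
\[
\{\mathfrak d(\nabla\lambda)=0,\ \mathfrak d'(\nabla\lambda)\ne0\}
\]
are null. They cover $\{\det\nabla\lambda=0\}$. Indeed, if $\nabla\lambda$ has rank
$r\in\{1,2\}$, take a minor of order $r+1$ containing a nonzero minor of order
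$r$; if $r=0$, take any entry. This proves (R1) for $h_\theta$. By Lemma
\ref{proj} and the chain rule, we may now use $D=\Pi'(-\lambda/\gamma)$ in the
description of $(z_j,\mu_j)$.

\textbf{Step 3. Proof of (R2).} Suppose that (R2) fails at $\theta\in U_0$. Then
there is a Jacobi field $y=(z,\mu)\ne0$ with $z(0)=0$. By \eqref{fin},
$\vartheta=\Theta y$ is a nonzero element of $X_N$. By uniqueness, $y$ is the
derivative of $y_\theta$ in the direction $\vartheta$. Hence $\theta$ lies in the
Borel set $U_1\subset U_0$ where the derivative of $\iota$ along $X_N$ is
singular.

It remains to show that $Z=\iota\big((U\setminus U_0)\cup U_1\big)$ is
$\mathfrak m$-null. This set is analytic, hence measurable. The component $\eta$
orthogonal to $X_N$ has the same law under $\mathfrak m$ and
$\widetilde{\mathfrak m}$. For almost every $\eta$, the set $U\setminus U_0$ is
Lebesgue null in $\eta+X_N$, and so is its image under the Lipschitz map $\iota$.
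The image of $U_1\cap(\eta+X_N)$ is Lebesgue null by the area formula. Since the
first $N$ coefficients have a joint density and are independent of $\eta$,
Fubini's theorem gives $\mathfrak m(Z)=0$.
\end{proof}

\section{SECOND-ORDER NECESSARY AND SUFFICIENT OPTIMALITY CONDITIONS}

Fix $u_0$ and a stationary control $\hat h$ satisfying (R1), with adjoint state
$\lambda$. Put $p=-\lambda/\gamma$ and $D=\Pi'(p)$. For $w\in\LQ$ define
\begin{equation}\label{form}
\begin{aligned}
\mathcal Q(w)&=J''(\hat h)[Dw,Dw]+\gamma\int_Q(D-D^2)w\cdot w\,dxdt\\
&=(\cK Dw,Dw)_Q+\gamma(Dw,w)_Q.
\end{aligned}
\end{equation}
The integral is nonnegative and accounts for the curvature of $\cM$. Local
optimality is understood in $\LQ$. We say that $\hat h$ has \emph{quadratic
growth} if there are $\epsilon,\rho>0$ with
\[
J(h)\ge J(\hat h)+\epsilon\|h-\hat h\|_Q^2\qquad
\text{for all }h\in\mathcal H\text{ with }\|h-\hat h\|_Q\le\rho.
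\]

\begin{theorem}\label{soc}
Assume \eqref{ass}. For a regular stationary control $\hat h$, the following are
equivalent:
\begin{enumerate}[\rm(i)]
\item $\hat h$ is locally optimal;
\item $\mathcal Q(w)\ge0$ for all $w\in\LQ$;
\item $\mathcal Q(w)>0$ whenever $Dw\ne0$;
\item $\hat h$ has quadratic growth.
\end{enumerate}
In particular, for $\mathfrak m$-almost every $u_0$ this equivalence holds at
every stationary control.
\end{theorem}

\begin{proof}
For $h\in\mathcal H$ let
$d(h)=\int_Q\big(\frac12|h|^2-p\cdot h+\Psi(p)\big)dxdt$. Since $\hat h=\Pi(p)$, we
have $d(h)\ge\frac12\|h-\hat h\|_Q^2$. Taylor's formula gives
\begin{equation}\label{taylor}
J(h)-J(\hat h)=\gamma d(h)+\tfrac12(\cK(h-\hat h),h-\hat h)_Q+o(\|h-\hat h\|_Q^2).
\end{equation}
For $w\in\LQ$, dominated convergence gives
\[
\int_Q\big(\Psi(p+sw)-\Psi(p)-s\hat h\cdot w\big)dxdt
=\tfrac{s^2}2(Dw,w)_Q+o(s^2).
\]
Evaluating \eqref{Psi} at $p+sw$, we deduce that
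\begin{equation}\label{fenchel}
d(h)\ge s(w,h-\hat h)_Q-\tfrac{s^2}2(Dw,w)_Q+o(s^2).
\end{equation}
The remainder does not depend on $h$, and equality holds for $h=h_s:=\Pi(p+sw)$.

(i)$\Rightarrow$(ii). We have $h_s\in\mathcal H$ and $(h_s-\hat h)/s\to Dw$ in
$\LQ$. Hence $J(h_s)-J(\hat h)=\frac{s^2}2\mathcal Q(w)+o(s^2)$.

(ii)$\Rightarrow$(iii). If $\mathcal Q(w)=0$, then $w$ minimizes $\mathcal Q$, so
$(\gamma I+D\cK)Dw=0$. By (R2), $Dw=0$.

(iii)$\Rightarrow$(iv). Let $\mathcal T=\gamma I+D^{1/2}\cK D^{1/2}$, so that
$\mathcal Q(w)=(\mathcal TD^{1/2}w,D^{1/2}w)_Q$. This self-adjoint operator is
nonnegative on the closure of the range of $D^{1/2}$ and equals $\gamma I$ on the
orthogonal complement. If $\mathcal Tg=0$, then $g$ is in the range of $D^{1/2}$,
so $g=0$ by (iii). Thus $(\mathcal Tg,g)_Q>0$ for all $g\ne0$.

Suppose that (iv) fails. Then there are $h_n\in\mathcal H$ with
$0<s_n=\|h_n-\hat h\|_Q\to0$ and $J(h_n)-J(\hat h)\le s_n^2/n$. We may assume
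$(h_n-\hat h)/s_n\rightharpoonup k$. Put $\beta=-\gamma^{-1}(\cK k,k)_Q$. Since
$\cK$ is compact, \eqref{taylor} gives $\limsup_n2d(h_n)/s_n^2\le\beta$. Hence
$\beta\ge1$ and $k\ne0$.

By \eqref{fenchel} with $s=s_n$, we have $2(w,k)_Q-(Dw,w)_Q\le\beta$ for all $w$.
Scaling $w$ gives $(w,k)_Q^2\le\beta\|D^{1/2}w\|_Q^2$. The Riesz theorem then
provides $g\ne0$ with $k=D^{1/2}g$ and $\|g\|_Q^2\le\beta$. But
$(\mathcal Tg,g)_Q=\gamma(\|g\|_Q^2-\beta)\le0$, a contradiction.

The implication (iv)$\Rightarrow$(i) is immediate, and the last assertion follows
from Theorem \ref{main}.
\end{proof}

\begin{remark}
\textbf{1.} Let $\cM$ be a polyhedron, for instance a box. The directional
derivative of $\Pi$ at $p$ is then the projection onto the pointwise critical cone
$\mathcal T_{\cM}(\hat h)\cap(p-\hat h)^\perp$. Under (R1) this cone is a subspace
a.e., which is strict complementarity. Also $D^2=D$, and $\{Dw:w\in\LQ\}$ is the
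cone of critical directions in \cite{AG}. So (iii) is the sufficient condition
assumed there. It holds at every local solution for almost every $u_0$.

\textbf{2.} Let $\cM$ be the ball $\{|h|\le r\}$ with $r>0$. Then $D=I$ on
$\{|p|<r\}$, while on $\{|p|>r\}$ it is $r/|p|$ times the projection onto
$p^\perp$. With $k=Dw$,
\[
\mathcal Q(w)=J''(\hat h)[k,k]
+\int_{\{|\lambda|>\gamma r\}}\Big(\frac{|\lambda|}{r}-\gamma\Big)|k|^2\,dxdt.
\]
\end{remark}

\section{STABILITY WITH RESPECT TO THE INITIAL DATA}

Our notion of stability includes local uniqueness, and it compares any two
perturbed problems.

\begin{definition}
A stationary control $\hat h$ for $u_0$ is \emph{Lipschitz stable} if there are
open neighborhoods $U\subset D(A)$ of $u_0$ and $U'\subset\LQ$ of $\hat h$, and a
constant $C$, such that each $v\in U$ has exactly one stationary control $h(v)$ in
$U'$, and
\begin{equation}\label{lip}
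\|h(v_1)-h(v_2)\|_{\LQ}\le C\|v_1-v_2\|_{(L^2(\Omega))^3}\qquad(v_1,v_2\in U).
\end{equation}
\end{definition}

\begin{theorem}\label{stab}
Assume \eqref{ass}.
\begin{enumerate}[\rm(i)]
\item For $R>0$, let $\mathcal O_R$ be the set of $u_0$ for which all stationary
controls with $\|h\|_Q\le R$ are Lipschitz stable. Then $\mathcal O_R$ is open and
dense in $D(A)$, and $\mathfrak m(\mathcal O_R)=1$. For $u_0\in\mathcal O_R$ there
are only finitely many such controls.
\item Let $\cM$ be bounded and $R>\sup_{h\in\mathcal H}\|h\|_Q$. Then on
$\mathcal O_R$ the total number of stationary controls is finite, odd and locally
constant.
\item Let $\mathcal O$ be the set of $u_0$ for which \eqref{P} has exactly one
global solution and this solution is Lipschitz stable. Then $\mathcal O$ is open
and dense in $D(A)$, and $\mathfrak m(\mathcal O)=1$. Near each point of
$\mathcal O$, the global solution satisfies \eqref{lip}.
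\end{enumerate}
\end{theorem}

These sets do not depend on $\mathfrak m$. Two lemmas prepare the proof.

\begin{lemma}\label{regstab}
Every regular stationary control is Lipschitz stable.
\end{lemma}

\begin{proof}
Let $\hat h$ be regular for $u_0$. Put
$\mathcal F(v,h)=h-\Pi(-\lambda(v,h)/\gamma)$ and
$\mathcal S=I+\gamma^{-1}D\cK$, which is invertible. By Lemmas \ref{smooth} and
\ref{proj}, there are open balls $U$ around $u_0$ and $U'$ around $\hat h$ such
that $h\mapsto h-\mathcal S^{-1}\mathcal F(v,h)$ is $\frac12$-Lipschitz on
$\overline{U'}$ for every $v\in U$. After shrinking $U$, it maps $\overline{U'}$
into $U'$. Its unique fixed point $h(v)$ is the only stationary control for $v$ in
$U'$. Moreover,
\[
\|h(v_1)-h(v_2)\|_Q\le
2\|\mathcal S^{-1}\|\,\|\mathcal F(v_1,h(v_2))-\mathcal F(v_2,h(v_2))\|_Q,
\]
and \eqref{weaklip} gives \eqref{lip}.
\end{proof}

The next lemma is a uniqueness statement of Lions-Malgrange type. Its use for
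uniqueness of minimizers follows \cite{CSo}.

\begin{lemma}\label{cauchy}
A Jacobi field on $[0,T]$ with $z(0)=\mu(0)=0$ is zero. Distinct stationary
controls for the same initial datum have distinct values of $\lambda(0)$.
\end{lemma}

\begin{proof}
Let $(z,\mu)$ be a Jacobi field. Let $(\tilde z,\tilde\mu)\in\cY_2$ solve
\eqref{jac} with $D^\top$ in place of $D$, and with $f\in L^2(H_2)$ added to the
right side of the second equation. Then
\begin{equation}\label{green}
\frac d{dt}\pa{z}{\tilde\mu}=-\gamma^{-1}(D\mu,\tilde\mu)+c(\lambda;z,\tilde z)
-\alpha_Q(z,\tilde z)-\pa{z}{f}.
\end{equation}
The derivative of $\pa{\tilde z}{\mu}$ is the same without the last term. The two
pairings agree at $t=T$, so
\begin{equation}\label{sympl}
\pa{z(0)}{\tilde\mu(0)}-\pa{\tilde z(0)}{\mu(0)}=\int_0^T\pa{z}{f}\,dt.
\end{equation}
By Lemma \ref{param}, such a pair $(\tilde z,\tilde\mu)$ exists for $f=z$. If
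$z(0)=\mu(0)=0$, it follows that $z=0$, and then $\mu=0$ by (L).

Now take two stationary controls, with states $u_i$, adjoint states $\lambda_i$ and
$p_i=-\lambda_i/\gamma$. Set
\[
D=\frac{(\Pi(p_1)-\Pi(p_2))\otimes(p_1-p_2)}{|p_1-p_2|^2}
\]
where $p_1\ne p_2$, and $D=0$ elsewhere. By bilinearity,
$(u_1-u_2,\lambda_1-\lambda_2)$ is a Jacobi field for
$\big(\frac12(u_1+u_2),\frac12(\lambda_1+\lambda_2),D\big)$. The first assertion
applies to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
We use the following compactness property. If $v_n\to u_0$ in $D(A)$ and $h_n$ are
stationary for $v_n$ and bounded in $\LQ$, then a subsequence converges to a
stationary control for $u_0$. Indeed, the adjoint states are bounded in $W_3$,
hence precompact in $\LQ$, and \eqref{stat} and Lemma \ref{smooth} apply. If the
limit is Lipschitz stable, then along this subsequence $h_n=h(v_n)$ for large $n$,
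so $h_n$ is Lipschitz stable too.

(i) The property just stated shows that $\mathcal O_R$ is open. For
$u_0\in\mathcal O_R$, the stationary controls of norm at most $R$ form a compact
set of isolated points, which is finite. Theorem \ref{main} and Lemma
\ref{regstab} give $\mathfrak m(\mathcal O_R)=1$. Choosing $\mathfrak m$ with full
support gives density.

(ii) By compactness, for $v$ near $u_0\in\mathcal O_R$ all stationary controls lie
on the branches through those of $u_0$. These branches stay distinct, so their
number is locally constant. By Theorem \ref{main}, it suffices to find its parity
at a datum for which all stationary controls are regular.

For such a datum, the map $h\mapsto\Pi(-\lambda(u_0,h)/\gamma)$ is continuous and
compact, with values in $\mathcal H$. So $\mathcal F(u_0,\cdot)$ has
Leray-Schauder degree $1$ on the ball of radius $R$. At each zero it is Fr\'echet
differentiable with invertible derivative $\mathcal S$, so each zero has index
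$\pm1$. The number of zeros is therefore odd.

(iii) Comparison with a fixed admissible control shows that global solutions are
bounded in $\LQ$, locally uniformly in the datum. A limit of global solutions is a
global solution, because $J$ is continuous. Hence, near $u_0\in\mathcal O$, all
global solutions lie on the single branch $h(v)$. So $\mathcal O$ is open and
\eqref{lip} holds.

Now let all stationary controls for $u_0$ be regular. On a neighborhood $U$ of
$u_0$, all global solutions lie on finitely many Lipschitz stable branches
$h_1(v),\dots,h_m(v)$, which are pairwise distinct. Put $J_i(v)=J(v,h_i(v))$, and
let $\lambda_i(v)$ be the corresponding adjoint state. For $h=h_i(v)$ and
$\tilde h=h_i(\tilde v)$, stationarity gives, locally in $U$,
\[
0\le\partial_hJ(v,h)(\tilde h-h)
\le\big[\partial_hJ(v,h)-\partial_hJ(\tilde v,\tilde h)\big](\tilde h-h)
\le C\|\tilde v-v\|_2^2.
\]
By Lemma \ref{smooth}, $J_i$ is therefore of class $C^1$, with
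$J_i'(v)\zeta=\pa{\zeta}{\lambda_i(v)(0)}$. By Lemma \ref{cauchy},
$J_i'(v)\ne J_j'(v)$ for $i\ne j$. Thus $\{J_i=J_j\}$ is the union over $k$ of the
Borel sets
\[
\{v\in U:\ J_i(v)=J_j(v),\ (J_i-J_j)'(v)e_k\ne0\}.
\]
The $k$th set meets every line of direction $e_k$ in isolated points, so it is
$\mathfrak m$-null. Hence $\mathfrak m(U\setminus\mathcal O)=0$.

By Theorem \ref{main} and the separability of $D(A)$, countably many such
neighborhoods cover a set of full measure. So $\mathfrak m(\mathcal O)=1$, and
density follows as in (i).
\end{proof}

We end by showing that stability can fail at particular initial data, in every
domain and for all positive $\alpha,\nu,\gamma,\alpha_Q,T$.

\begin{example}\label{ex}
Let $\mathbf e=(0,0,1)$, $\cM=\R\mathbf e$, $\alpha_T=0$ and $u_0=0$. Here
$\Pi=D=\mathbf e\otimes\mathbf e$ is linear. Choose a solenoidal field
$\psi\in (C_c^\infty(Q))^3$ with $\psi_3=0$, and $\chi\in C_c^\infty(Q)$ with
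$\int_Q\chi^2\partial_1\psi_1\,dxdt>0$. For $s\ge0$ take
\[
u_d=s\,\alpha_Q^{-1}(\partial_t+\nu\Delta)(1-\alpha^2\Delta)\psi.
\]
The control $h=0$ has state $u=0$ and adjoint state $\lambda=s\psi$, so it is
stationary. Computing as in \eqref{green}, we find
\[
J''(0)[k,k]=\gamma\|k\|_Q^2+\alpha_Q\|z\|_Q^2-s\int_0^Tc(\psi;z,z)\,dt,
\]
where $z'+\nu Az=Gk$ and $z(0)=0$.

Let $\varphi=n^{-2}\chi\cos(nx_1)$ and
$z=\curl\curl(\varphi\mathbf e)=\nabla\partial_3\varphi-\Delta\varphi\,\mathbf e$.
This $z$ corresponds to
$k=-(\partial_t-\nu\Delta)(1-\alpha^2\Delta)\Delta\varphi\,\mathbf e\in\mathcal H$.
By \eqref{cexp},
\[
\int_0^Tc(\psi;z,z)\,dt=\alpha^2n^2\int_Q\chi^2\partial_1\psi_1\,dxdt+O(n),
\]
which is positive for large $n$. Thus $J''(0)$, restricted to the subspace
$\mathcal H$, is coercive for $s=0$ and takes negative values for large $s$. It is
a compact perturbation of $\gamma I$, so it has a nontrivial kernel for some
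$s>0$. For this $s$ there is a nonzero Jacobi field $(z,\mu)$ with $z(0)=0$, and
$\mu(0)\ne0$ by Lemma \ref{cauchy}.

Suppose that $h=0$ were Lipschitz stable. For the initial data
$\varepsilon\mu(0)$, the difference quotients of $(u,\lambda)$ would be bounded in
$\cY_2$. A weak limit as $\varepsilon\to0$ would be a Jacobi field
$(\tilde z,\tilde\mu)$ with $\tilde z(0)=\mu(0)$. Then \eqref{sympl} with $f=0$
would give $\pa{\mu(0)}{\mu(0)}=0$, a contradiction. Hence $u_0=0$ belongs to no
set $\mathcal O_R$.
\end{example}

\end{document}
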